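# Sparse hardcore distributions for decision trees and a 2/3-power composition theorem for total inner functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc, Hayderi, Koch, and Tan proved that the $\gamma^2$ loss in Impagliazzo's hardcore theorem is unavoidable for hardcore sets of constant density. Their proof starts from an example in the query model. Kumar removed the density restriction for circuits. We prove lower bounds showing that it cannot be removed for decision trees.

First, every total Boolean function $f$ with randomized query complexity $R(f)\ge s$ has a distribution on which depth-$q$ trees achieve advantage only $\tilde O(q^{3/2}/s)$. Equivalently, a $q$-query algorithm with advantage $\gamma$ on every input can be amplified to bounded error with $\tilde O(q^{3/2}/\gamma)$ queries. This beats the usual $O(q/\gamma^2)$ when $q\ll 1/\gamma^2$, and it is optimal up to a factor $\sqrt q$ and logarithms. As a consequence, $R(g\circ f)=R(g)\cdot\tilde\Omega(R(f)^{2/3})$ for every total $f$ and every partial $g$. The best previous exponent we know of is $1/2$.

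Second, for functions that are mildly hard under the uniform distribution, we bound the advantage at each density $\delta\le 1/200$. This bound is tight up to a logarithm for every depth when $\delta\le s^{-1/2}$, and for every such density when the depth is constant.

## 1 Introduction

The hardcore theorem [Imp95] turns mild hardness into extreme hardness on a dense distribution, at a price. If $f$ is mildly hard for algorithms of cost $s$, then advantage $\gamma$ on the hardcore distribution is ruled out only for algorithms of cost $O(\gamma^2 s)$. The price comes from the proof, which boosts a weak predictor by taking a vote among $1/\gamma^2$ of them [KS03].

Blanc, Hayderi, Koch, and Tan [BHKT24] showed that this price must be paid. They observed that majority on $k$ bits is mildly hard for $k/2$-juntas, although a single bit has advantage $\Omega(1/\sqrt k)$ on any distribution of constant density. They lifted this example to circuit size and to sample complexity.

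**The role of density.** One might hope for a better hardcore theorem by allowing sparse distributions. Whether this helps depends on the resource. For samples it does: [BHKT24] show that the overhead of boosting falls from $\tilde\Theta(1/\gamma^2)$ to $\Theta(1/\gamma)$ when the weak learner must handle all distributions. For circuits it does not: Kumar [Kum25] showed that the overhead stays quadratic.

This leaves the query model, where the example of [BHKT24] originates. Majority stops being a quadratic example when the density is small. Could another function replace it?

## 2 This work

We show that no function can replace it under the uniform distribution. Under worst-case hardness, no total function can replace it against shallow trees.

Throughout, the *advantage* of $h$ on a distribution $H$ is $\mathbb E_{\boldsymbol x\sim H}[f(\boldsymbol x)h(\boldsymbol x)]$. A distribution on $\{\pm1\}^n$ has *density* $\delta$ if each point has probability at most $1/(\delta 2^n)$. We write $R(f)$ for randomized query complexity with error $1/3$.

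### 2.1 First result: A hardcore theorem from worst-case hardness

Majority voting and the minimax theorem show that if $R(f)\ge s$, then some distribution holds depth-$q$ trees to advantage $O(\sqrt{q/s})$. For total functions we improve this whenever $q\ll\sqrt s/\log^3 s$.

> **Theorem 1.** Let $f:\{\pm1\}^n\to\{\pm1\}$ be a total function and let $q\ge1$.
>
> 1. **Hardcore form.** If $R(f)\ge s\ge2$, there is a distribution on which every depth-$q$ decision tree has advantage $O(q^{3/2}\log^3 s/s)$.
> 2. **Amplification form.** If a randomized depth-$q$ tree has advantage at least $\gamma>0$ on every input, then
> $$R(f)=O\Big(\frac{q^{3/2}}{\gamma}\,\log\frac{2q}{\gamma}\,\log^2\frac2\gamma\Big).$$

Neither bound depends on $n$.

**How far Theorem 1 can be improved.** Three examples limit it.

- *The factor $q/\gamma$ is necessary.* Majority of $k$ parities, each on $q$ bits, has $\gamma=1/k$ and $R(f)=\Omega(kq)$; see Section 8.2.
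- *Totality is necessary.* Majority under the promise $|\sum_i x_i|\ge\sqrt k$ has $q=1$ and $\gamma=1/\sqrt k$, and it is well known to need $\Omega(k)$ queries.
- *The algorithm must be allowed to err.* Some total functions have zero-error complexity $\tilde\Omega(R(f)^2)$ [ABB+17]. The zero-error version of item 2 therefore fails at $\gamma=1/3$.

**A composition theorem.** The randomized composition conjecture asserts that $R(g\circ f)=\Omega(R(g)R(f))$ for total functions, where $g\circ f$ applies $g$ to copies of $f$ on disjoint inputs. It appears in [BHKT24] as the obstacle to extending their soft junta lemma to decision trees.

Ben-David and Kothari [BK18] proved $R(g\circ f)=\Omega(R(g)\sqrt{R(f)/\log R(f)})$ for total $f$. Gavinsky, Lee, Santha, and Sanyal [GLSS19] removed the logarithm and allowed partial $f$. The lemma behind Theorem 1 raises the exponent. Here $\mathrm{RS}$ denotes sabotage complexity, which is defined in Section 7.2.

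> **Corollary 2.1.** Let $f$ be total with $R(f)\ge2$. Then $R(f)=O\big(\mathrm{RS}(f)^{3/2}\log(2\,\mathrm{RS}(f))\big)$. Consequently, for every partial or total Boolean function $g$,
> $$R(g\circ f)=\Omega\Big(R(g)\cdot\Big(\frac{R(f)}{\log R(f)}\Big)^{2/3}\Big).$$

**Remark 2.2 (The remaining factor $\sqrt q$).** We do not know whether $q^{3/2}$ can be replaced by $q$. Doing so in Lemma 3.2 below would prove the composition conjecture up to logarithmic factors.

### 2.2 Second result: The advantage at each density

Our second result has the same hypothesis as the usual hardcore theorem. It describes how the advantage falls as the density does.

> **Theorem 2.** Let $s\ge2$ and $1\le q\le s$ be integers, and let $0<\delta\le1/200$.
>
> 1. **Sparser distributions are harder.** Suppose every depth-$s$ tree disagrees with $f:\{\pm1\}^n\to\{\pm1\}$ on at least $1\%$ of all inputs. Then there is a density-$\delta$ distribution on which every depth-$q$ tree has advantage
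> $$O\Big(\frac{q\log s}{s}+\delta q\sqrt{\frac{\log s}{s}}\Big).$$
> 2. **An example.** For some $n$ there is an $f$ satisfying this hypothesis such that, on every density-$\delta$ distribution, some depth-$q$ tree has advantage
> $$\Omega\Big(\frac qs+\delta\sqrt{\frac qs}\Big).$$

The two bounds agree up to a factor $O(\log s)$ in two ranges.

- For $\delta\le s^{-1/2}$ and every $q$, the answer is $\tilde\Theta(q/s)$. The loss in the hardcore theorem is then linear in the advantage.
- For $q=O(1)$ and every $\delta$, the answer is $\tilde\Theta(1/s+\delta/\sqrt s)$. The majority example of [BHKT24] is therefore nearly extremal at every density.

Elsewhere the bounds differ by at most $O(\sqrt q\log s)$.

**Relationship between Theorems 1 and 2.** Theorem 2 has the stronger hypothesis and the easier proof. Theorem 1 must handle functions that are hard only on highly correlated inputs. Its proof reduces each input to a short sequence of product distributions.

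### 2.3 Other related work

The closest work is by Sanyal [San24]. He showed that for total functions, sabotage complexity is at least the distributional complexity under any product distribution, up to logarithmic factors. The idea of reading all sensitive bits and then applying a Poincaré inequality at the leaves comes from there. The limit $\delta\to0$ of Theorem 2(1) is essentially his result; the dependence on $\delta$ is new. Sanyal also showed that complexity under product distributions can be polynomially smaller than $R(f)$.

Ben-David and Kothari [BK18] obtain $R(f)=\tilde O(\mathrm{RS}(f)^2)$ by finding a certificate, so their algorithm makes no errors. Since $\mathrm{RS}(f)=O(R(f))$, the separation of [ABB+17] prevents any zero-error argument from achieving an exponent below 2. The same barrier applies to arguments that pass through deterministic complexity, such as [Kot26].

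For partial functions the composition conjecture is false [BB20]. Ben-David, Blais, Göös, and Maystre [BBGM22] showed that the best general composition bound for an inner function is governed by a ratio of cost to bias. This explains why amplification and composition appear together here.

Our choice of noise rates follows the principle behind cooling schedules in approximate counting [SVV09]: move as far as a moment of the likelihood ratio allows.

## 3 Proof overview for Theorem 1

### 3.1 Finding sensitive bits

We ignore the output of the weak algorithm and use only the positions that it reads. Coordinate $i$ is *sensitive* at $x$ if $f(x)\ne f(x^{\oplus i})$, where $x^{\oplus i}$ is $x$ with bit $i$ flipped.

**Definition 3.1 (Finder).** A *$(q,\gamma)$-finder* for $f$ is a randomized decision tree of depth at most $q$ with the following property. For every $x$ and every $i$ sensitive at $x$, it queries $i$ on input $x$ with probability at least $\gamma$.

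An algorithm with advantage $\gamma$ on every input is a finder, since it must distinguish $x$ from $x^{\oplus i}$. A finder need not know which of its queries are sensitive, and it need not know the value of $f$. Nevertheless it can be used to compute $f$.

> **Lemma 3.2 (From finders to algorithms).** Let $q\ge1$ and $0<\gamma\le1$. If a total function $f$ has a $(q,\gamma)$-finder, then
> $$R(f)=O\Big(\frac{q^{3/2}}{\gamma}\,\log\frac{2q}{\gamma}\,\log^2\frac2\gamma\Big).$$

### 3.2 Erasing the input without changing its value

We gradually add noise to a virtual copy of the input $x$. From time to time we run the finder $\tilde O(1/\gamma)$ times on this copy and *freeze* every bit that it reads. Frozen bits receive no further noise.

If all sensitive bits are frozen at every moment, the value of $f$ never changes. When the noise rate reaches $1/2$, the frozen bits are known and the other bits are uniformly random. We can then sample the copy and evaluate $f$ on it with no more queries. Totality is needed because the copy wanders far from $x$.

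Each freezing stage costs $\tilde O(q/\gamma)$ queries. It remains to bound the number of stages.

### 3.3 Why about $\sqrt q$ stages suffice

Extra noise of rate $1/q$ can already send a depth-$q$ tree down a different path, which suggests that $q$ stages are needed. We do better by following the distribution of the copy instead of its value. Away from rate zero, a depth-$q$ tree can barely distinguish two noise rates that differ by $1/\sqrt q$.

To use this, we need a shallow tree that detects unfrozen sensitive bits. We run the finder $r+1$ times, with $r$ logarithmic, and count the unfrozen positions read by *all* the runs. An unfrozen sensitive bit contributes at least $\gamma^{r+1}$ to the expected count. Just after a freezing stage, the expected count is at most $q(\gamma/16)^r$. Hölder's inequality keeps it below $q(\gamma/2)^r$ throughout the next interval of noise rates, so unfrozen sensitive bits remain rare.

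## 4 Proof overview for Theorem 2

Suppose depth-$q$ trees achieve advantage $\gamma$ on every density-$\delta$ distribution. By minimax, some average $p$ of such trees satisfies $f(x)p(x)\ge\gamma$ outside a set $B$ of measure less than $\delta$. Rescaling and clipping $p$ gives a function $\phi$ that equals $f$ outside $B$.

Now run $s/q$ of these trees. This reads nearly every bit that has a large effect on $p$. On the resulting subcube, the gradient of $\phi$ is small on $B$ and essentially zero elsewhere. The $L^1$ Poincaré inequality then shows that $\phi$, and hence $f$, is nearly constant on the subcube unless $\gamma$ is small.

## 5 Preliminaries

**Notation.** Random variables are in boldface, and $\log$ has base 2. A randomized decision tree $\boldsymbol A$ is a distribution over deterministic trees. We assume that no tree queries a coordinate twice. When $\boldsymbol A$ is clear from context, we write
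$$w_i(x)=\Pr[\boldsymbol A\text{ queries }i\text{ on input }x].$$
If $\boldsymbol A$ has depth at most $q$, then $\sum_iw_i(x)\le q$ for every $x$. A *restriction* $\rho$ assigns values to some coordinates, and the others are *free*.

**Fact 5.1 (One flip).** If $\boldsymbol A$ has outputs in $\{\pm1\}$ and $p(x)=\mathbb E[\boldsymbol A(x)]$, then $|p(x)-p(x^{\oplus i})|\le2w_i(x)$.

Indeed, a tree that does not query $i$ on $x$ has the same output on $x$ and $x^{\oplus i}$.

**Fact 5.2 (Conditioning on a leaf).** Let $\boldsymbol z$ have independent coordinates, and run on it a tree chosen independently of $\boldsymbol z$. Conditioned on the tree and the leaf reached, the unqueried coordinates are independent and have their original distributions.

This holds because each leaf is a subcube. It also applies to several trees run in succession, since together they form one tree.

**Fact 5.3 (Margulis–Russo).** Let $G:\{0,1\}^m\to\{0,1\}$, and let $\boldsymbol b$ have independent $\mathrm{Ber}(\varepsilon)$ coordinates. Then $\big|\frac{d}{d\varepsilon}\mathbb E[G(\boldsymbol b)]\big|$ is at most the expected number of sensitive coordinates of $G$ at $\boldsymbol b$.

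This follows by differentiating the multilinear extension of $G$.

**Fact 5.4 ($L^1$ Poincaré inequality [Tal93, BL08]).** There is an absolute constant $C_0$ such that, for all $m$, all $\phi:\{\pm1\}^m\to\mathbb R$, and uniform $\boldsymbol x$,
$$\mathbb E\big|\phi(\boldsymbol x)-\mathbb E\phi\big|\le C_0\,\mathbb E\Big[\Big(\sum_{i}\big(\phi(\boldsymbol x)-\phi(\boldsymbol x^{\oplus i})\big)^2\Big)^{1/2}\Big].$$

## 6 From finders to algorithms: Proof of Lemma 3.2

Let $\boldsymbol A$ be a $(q,\gamma)$-finder for $f$, and fix an input $x$. For a restriction $\rho$ and $\varepsilon\in[0,1/2]$, define a product distribution $\nu_{\rho,\varepsilon}$ on $\{\pm1\}^n$ as follows. Coordinates fixed by $\rho$ take their assigned values. Each free coordinate $i$ equals $-x_i$ with probability $\varepsilon$ and $x_i$ otherwise.

### 6.1 The algorithm and its cost

Set
$$a=\log\frac{16}{\gamma}\ge4,\qquad r=\Big\lceil\log\frac{10q}{\gamma}\Big\rceil,\qquad T=\Big\lceil\frac{6r}{\gamma}\Big\rceil.$$
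Define the noise rates by
$$\varepsilon_0=\frac{\gamma}{10q},\qquad \varepsilon_{t+1}=\min\Big\{\frac12,\ \varepsilon_t+\frac1a\min\big\{\varepsilon_t,\sqrt{\varepsilon_t/q}\big\}\Big\},$$
and let $K$ be the first index with $\varepsilon_K=1/2$.

> **Algorithm.** Let $\boldsymbol\rho_0$ be the empty restriction. For $t=0,\dots,K-1$:
>
> 1. Draw a fresh $\boldsymbol z_t\sim\nu_{\boldsymbol\rho_t,\varepsilon_t}$, generating each coordinate only when it is first needed.
> 2. Run $T$ independent copies of $\boldsymbol A$ on the same string $\boldsymbol z_t$.
> 3. Obtain $\boldsymbol\rho_{t+1}$ from $\boldsymbol\rho_t$ by fixing every queried coordinate to its value in $\boldsymbol z_t$.
>
> Finally, draw $\boldsymbol z\sim\nu_{\boldsymbol\rho_K,1/2}$ and output $f(\boldsymbol z)$.

**Claim 6.1 (Cost).** The algorithm makes $O\big(\frac{q^{3/2}}{\gamma}\log\frac{2q}{\gamma}\log^2\frac2\gamma\big)$ queries to $x$.

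*Proof.* Generating one coordinate of $\boldsymbol z_t$ takes at most one query. The final step takes none, because $\nu_{\rho,1/2}$ does not depend on $x$. The cost is therefore at most $KTq$.

To bound $K$, consider the stages other than the last. If $\varepsilon_t\le1/q$, then $\varepsilon_{t+1}=(1+1/a)\varepsilon_t$. There are $O(a\log(10/\gamma))=O(a^2)$ such stages. If $\varepsilon_t>1/q$, then $\varepsilon_{t+1}\le2\varepsilon_t$ gives
$$\sqrt{\varepsilon_{t+1}}-\sqrt{\varepsilon_t}=\frac{\sqrt{\varepsilon_t/q}}{a(\sqrt{\varepsilon_{t+1}}+\sqrt{\varepsilon_t})}\ge\frac1{3a\sqrt q}.$$
There are $O(a\sqrt q)$ such stages. Hence $K=O(a^2\sqrt q)$, and the claim follows from $T=O(r/\gamma)$. ∎

### 6.2 Shallow trees barely notice one step of the schedule

**Claim 6.2 (Change of noise rate).** Let $\Phi(z)$ be the expected output of a randomized tree of depth at most $d$ with leaf values in $[0,1]$. For every restriction $\rho$, every $t<K$, and every $\varepsilon\in[\varepsilon_t,\varepsilon_{t+1}]$,
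$$\mathbb E_{\nu_{\rho,\varepsilon}}[\Phi]\le e^{2d/(aq)}\,\big(\mathbb E_{\nu_{\rho,\varepsilon_t}}[\Phi]\big)^{1-1/a}.$$

*Proof.* Write $\varepsilon=(1+u)\varepsilon_t$. The schedule gives $0\le u\le1/a$ and $u^2\varepsilon_t\le1/(a^2q)$.

For one free coordinate, write the likelihood ratio of rate $\varepsilon$ to rate $\varepsilon_t$ as $1+\boldsymbol\xi$. Under rate $\varepsilon_t$, the variable $\boldsymbol\xi$ equals $u$ with probability $\varepsilon_t$ and equals $-u\varepsilon_t/(1-\varepsilon_t)$ otherwise. Thus
$$\mathbb E[\boldsymbol\xi]=0,\qquad |a\boldsymbol\xi|\le1,\qquad \mathbb E[\boldsymbol\xi^2]=\frac{u^2\varepsilon_t}{1-\varepsilon_t}\le\frac2{a^2q}.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E[(1+\boldsymbol\xi)^a]\le\mathbb E[e^{a\boldsymbol\xi}]\le1+2/q.$$

Now run the randomized tree on a sample from $\nu_{\rho,\varepsilon_t}$. Let $\boldsymbol Y$ be its output, and let $\boldsymbol\Lambda$ be the product of the likelihood ratios of the free coordinates that it reads. Each newly read coordinate is independent of the earlier answers. Induction on the depth therefore gives $\mathbb E[\boldsymbol\Lambda^a]\le(1+2/q)^d\le e^{2d/q}$.

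The quantity $\boldsymbol\Lambda$ is the ratio of the probabilities of the reached leaf under the two rates. By Hölder's inequality and $0\le\boldsymbol Y\le1$,
$$\mathbb E_{\nu_{\rho,\varepsilon}}[\Phi]=\mathbb E[\boldsymbol\Lambda\boldsymbol Y]\le\mathbb E[\boldsymbol\Lambda^a]^{1/a}\,\mathbb E\big[\boldsymbol Y^{a/(a-1)}\big]^{1-1/a}\le e^{2d/(aq)}\,\mathbb E[\boldsymbol Y]^{1-1/a}.\qquad∎$$

### 6.3 Free sensitive bits remain rare

Let $N_\rho(z)$ be the number of coordinates that are free in $\rho$ and sensitive at $z$.

**Claim 6.3.** For every $t<K$ and every $\varepsilon\in[\varepsilon_t,\varepsilon_{t+1}]$,
$$\mathbb E_{\boldsymbol\rho_{t+1}}\ \mathbb E_{\boldsymbol z\sim\nu_{\boldsymbol\rho_{t+1},\varepsilon}}\big[N_{\boldsymbol\rho_{t+1}}(\boldsymbol z)\big]\le\frac1{10}.$$

*Proof.* Define
$$\Phi_\rho(z)=\frac1q\sum_{i\text{ free in }\rho}w_i(z)^{r+1}.$$
This is the expected output of the following randomized tree. Run $r+1$ independent copies of $\boldsymbol A$, count the free coordinates queried by all of them, and divide by $q$. The tree has depth at most $(r+1)q$ and outputs in $[0,1]$. Since $\boldsymbol A$ is a finder,
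$$N_\rho(z)\le q\,\gamma^{-(r+1)}\,\Phi_\rho(z).\tag{1}$$

Abbreviate $\boldsymbol\rho=\boldsymbol\rho_{t+1}$. Condition on $\boldsymbol\rho_t$, on the trees used in stage $t$, and on their leaves. By Fact 5.2, $\boldsymbol z_t$ then has distribution $\nu_{\boldsymbol\rho,\varepsilon_t}$. This distribution depends on the conditioning only through $\boldsymbol\rho$, so
$$\text{conditioned on }\boldsymbol\rho,\qquad \boldsymbol z_t\sim\nu_{\boldsymbol\rho,\varepsilon_t}.\tag{2}$$

Conditioned instead on $\boldsymbol\rho_t$ and $\boldsymbol z_t$, coordinate $i$ stays free with probability at most $(1-w_i(\boldsymbol z_t))^T$. Therefore
$$\begin{aligned}
\mathbb E_{\boldsymbol\rho}\,\mathbb E_{\nu_{\boldsymbol\rho,\varepsilon_t}}[\Phi_{\boldsymbol\rho}]
&=\mathbb E[\Phi_{\boldsymbol\rho}(\boldsymbol z_t)]&&\text{(by (2))}\\
&\le\frac1q\,\mathbb E\Big[\sum_iw_i(\boldsymbol z_t)^{r+1}e^{-Tw_i(\boldsymbol z_t)}\Big]\\
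&\le\max_{w\ge0}\,w^re^{-Tw}&&\text{(since }\textstyle\sum_iw_i\le q)\\
&=\Big(\frac r{eT}\Big)^r\le\Big(\frac\gamma{16}\Big)^r&&\text{(since }6e>16).
\end{aligned}$$

Apply Claim 6.2 to each value of $\boldsymbol\rho$, with $d=(r+1)q$. Since $a\ge4$ and $r\ge1$, the leading factor is at most $e^r$. Jensen's inequality and the identity $(16/\gamma)^{1/a}=2$ give
$$\mathbb E_{\boldsymbol\rho}\,\mathbb E_{\nu_{\boldsymbol\rho,\varepsilon}}[\Phi_{\boldsymbol\rho}]\le e^r\Big(\frac\gamma{16}\Big)^{r(1-1/a)}=\Big(\frac{e\gamma}8\Big)^r\le\Big(\frac\gamma2\Big)^r.$$
By (1), the expectation in the claim is at most $(q/\gamma)2^{-r}\le1/10$. ∎

### 6.4 Proof of Lemma 3.2

By Claim 6.1, it suffices to bound the error. Let
$$\mathrm{err}(\rho,\varepsilon)=\Pr_{\boldsymbol z\sim\nu_{\rho,\varepsilon}}[f(\boldsymbol z)\ne f(x)].$$
The algorithm errs with probability $\mathbb E[\mathrm{err}(\boldsymbol\rho_K,\varepsilon_K)]$. Fact 5.3, applied to the noise on the free coordinates, gives
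$$\Big|\frac{\partial}{\partial\varepsilon}\mathrm{err}(\rho,\varepsilon)\Big|\le\mathbb E_{\nu_{\rho,\varepsilon}}[N_\rho].\tag{3}$$

**The initial noise.** Each sensitive coordinate has $w_i\ge\gamma$, so no input has more than $q/\gamma$ of them. Since $\mathrm{err}(\boldsymbol\rho_0,0)=0$, inequality (3) gives $\mathrm{err}(\boldsymbol\rho_0,\varepsilon_0)\le\varepsilon_0q/\gamma=1/10$.

**Freezing.** By (2), freezing does not change the expected error:
$$\mathbb E[\mathrm{err}(\boldsymbol\rho_{t+1},\varepsilon_t)]=\Pr[f(\boldsymbol z_t)\ne f(x)]=\mathbb E[\mathrm{err}(\boldsymbol\rho_t,\varepsilon_t)].$$

**Raising the noise rate.** Integrating (3) and applying Claim 6.3,
$$\mathbb E[\mathrm{err}(\boldsymbol\rho_{t+1},\varepsilon_{t+1})]\le\mathbb E[\mathrm{err}(\boldsymbol\rho_{t+1},\varepsilon_t)]+\frac{\varepsilon_{t+1}-\varepsilon_t}{10}.$$

Summing over the stages, the error is at most $\frac1{10}+\frac1{20}<\frac13$. This holds for every $x$. ∎

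## 7 Proofs of Theorem 1 and Corollary 2.1

### 7.1 Proof of Theorem 1

**Item 2.** Let $p(x)$ be the expected output of the given tree, so that $f(x)p(x)\ge\gamma$ for all $x$. If $i$ is sensitive at $x$, then $|p(x)-p(x^{\oplus i})|\ge2\gamma$. Fact 5.1 gives $w_i(x)\ge\gamma$. The tree is thus a $(q,\gamma)$-finder, and Lemma 3.2 applies.

**Item 1.** The function $f$ is not constant, so it has a sensitive pair $(x,i)$. Consider the zero-sum game in which one player picks a depth-$q$ tree and the other picks a sensitive pair. The tree wins if it queries $i$ on input $x$. Let $\gamma$ be the value of this game.

By the minimax theorem, there is a random sensitive pair $(\boldsymbol x,\boldsymbol i)$ against which every depth-$q$ tree wins with probability at most $\gamma$. Let $H$ draw this pair and output $\boldsymbol x$ or $\boldsymbol x^{\oplus\boldsymbol i}$ with equal probability. Whenever a tree loses, it gives the same answer on both strings, and their contributions to its advantage cancel. Every depth-$q$ tree therefore has advantage at most $\gamma$ on $H$.

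It remains to show that $\gamma=O(q^{3/2}\log^3s/s)$. This is immediate if $q\ge s$ or $\gamma\le1/s$. Otherwise, the tree player's optimal strategy is a $(q,\gamma)$-finder, and each logarithm in Lemma 3.2 is $O(\log s)$. Hence $s\le R(f)=O(q^{3/2}\log^3s/\gamma)$. ∎

### 7.2 Proof of Corollary 2.1

A string in $\{-1,1,*\}^n$ is *sabotaged* if it has completions on which $f$ takes both values. The *sabotage complexity* $\mathrm{RS}(f)$ is the least worst-case expected number of queries with which a randomized algorithm always finds a $*$ in a sabotaged string. We use the following theorem.

**Fact 7.1 ([BK18]).** For all partial or total Boolean functions $f$ and $g$, we have $R(g\circ f)=\Omega(R(g)\cdot\mathrm{RS}(f))$.

Take an optimal algorithm for finding a $*$, and stop it after $q=\lceil2\,\mathrm{RS}(f)\rceil$ queries. We claim that, on ordinary inputs, it is a $(q,1/2)$-finder.

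Let $i$ be sensitive at $x$. Replacing $x_i$ by $*$ gives a sabotaged string whose only $*$ is at position $i$. By Markov's inequality, the algorithm queries $i$ on that string within $q$ steps with probability at least $1/2$. Until it does so, its runs on that string and on $x$ are identical. This proves the claim.

Lemma 3.2 with $\gamma=1/2$ now gives $R(f)=O\big(\mathrm{RS}(f)^{3/2}\log(2\,\mathrm{RS}(f))\big)$. Either $\mathrm{RS}(f)\ge R(f)$, or the logarithm is $O(\log R(f))$. In both cases
$$\mathrm{RS}(f)=\Omega\big((R(f)/\log R(f))^{2/3}\big),$$
and Fact 7.1 completes the proof. ∎

## 8 The advantage at each density: Proof of Theorem 2

### 8.1 First part of Theorem 2

Let $\gamma$ be the minimum, over density-$\delta$ distributions, of the best advantage of a depth-$q$ tree. Set
$$T=\lfloor s/q\rfloor,\qquad \tau=\frac{\ln s}{T}\le\frac{2q\ln s}{s}.$$
If $\gamma<4\tau$ we are done, so assume $\gamma\ge4\tau$.

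By the minimax theorem, one randomized depth-$q$ tree $\boldsymbol A$ has advantage at least $\gamma$ on every density-$\delta$ distribution. Let $p(x)=\mathbb E[\boldsymbol A(x)]$ and
$$B=\{x:f(x)p(x)<\gamma\}.$$
The set $B$ has measure less than $\delta$, since otherwise the uniform distribution on $B$ would contradict the choice of $\boldsymbol A$.

Let $\phi$ be $2p/\gamma$ clipped to $[-1,1]$. Then $\phi=f$ outside $B$. Fact 5.1 gives two further properties.

- For all $x$ and $i$, we have $|\phi(x)-\phi(x^{\oplus i})|\le4w_i(x)/\gamma$.
- If $x\notin B$ and $w_i(x)\le\tau$, then $f(x)p(x^{\oplus i})\ge\gamma-2\tau\ge\gamma/2$. Hence $\phi(x^{\oplus i})=\phi(x)$.

The coordinates with $w_i(x)\le\tau$ satisfy $\sum w_i(x)^2\le q\tau$. Splitting the sum according to whether $w_i(x)\le\tau$, we obtain for every set $F$ of coordinates
$$\Big(\sum_{i\notin F}\big(\phi(x)-\phi(x^{\oplus i})\big)^2\Big)^{1/2}\le\frac4\gamma\Big(\mathbf 1[x\in B]\sqrt{q\tau}+\sum_{i\notin F:\ w_i(x)>\tau}w_i(x)\Big).\tag{4}$$

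Draw $\boldsymbol x$ uniformly and run $T$ independent copies of $\boldsymbol A$ on it. Let $\boldsymbol F$ be the set of queried coordinates, and let $\boldsymbol\mu$ be the mean of $\phi$ on the subcube that agrees with $\boldsymbol x$ on $\boldsymbol F$.

Given $\boldsymbol x$, a coordinate with $w_i(\boldsymbol x)>\tau$ lies outside $\boldsymbol F$ with probability at most $e^{-\tau T}=1/s$. Given the trees and their leaves, $\boldsymbol x$ is uniform on the subcube by Fact 5.2. Applying Fact 5.4 on each subcube and then (4),
$$\mathbb E|\phi(\boldsymbol x)-\boldsymbol\mu|\le\frac{4C_0}\gamma\Big(\delta\sqrt{q\tau}+\frac qs\Big).$$

For each choice of the $T$ trees, outputting $\mathrm{sign}(\boldsymbol\mu)$ defines a tree of depth at most $s$, where we set $\mathrm{sign}(0)=1$. By hypothesis it errs with probability at least $1/100$. If it errs at a point $\boldsymbol x\notin B$, then $|\phi(\boldsymbol x)-\boldsymbol\mu|\ge1$. Therefore
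$$\frac1{100}\le\delta+\frac{4C_0}\gamma\Big(\delta\sqrt{q\tau}+\frac qs\Big).$$
Since $\delta\le1/200$, we conclude that
$$\gamma\le800\,C_0\Big(\delta\sqrt{q\tau}+\frac qs\Big)=O\Big(\delta q\sqrt{\frac{\log s}s}+\frac qs\Big).\qquad∎$$

### 8.2 Second part of Theorem 2

We replace each bit of the majority example of [BHKT24] by a parity, and we follow their calculations.

Let $\ell=\lfloor s/q\rfloor$ and $k=2\ell+1\le3s/q$. Split $n=kq$ bits into $k$ blocks of size $q$. Let $y_j$ be the product of the bits in block $j$, let $S=\sum_jy_j$, and let $f=\mathrm{sign}(S)$.

**The function is mildly hard.** A depth-$s$ tree reads at most $\ell$ blocks in full. Extend it, without changing its output, so that it reads exactly $\ell$ blocks in full.

On a uniform input, each of these $\ell$ parities is decided by a fresh bit, so they are independent uniform signs. Given the leaf, the other $\ell+1$ parities are also independent and uniform. Let $\boldsymbol Y$ and $\boldsymbol Z$ be the sums of the two groups. Whatever the tree outputs, its error is at least
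$$\Pr[\boldsymbol Z>|\boldsymbol Y|]=\tfrac12\Pr[|\boldsymbol Z|>|\boldsymbol Y|].$$

Write $\boldsymbol Z=\boldsymbol Y'+\boldsymbol\xi$, where $\boldsymbol Y'$ is an independent copy of $\boldsymbol Y$ and $\boldsymbol\xi$ is an independent sign. Since $\boldsymbol Y$ and $\boldsymbol Y'$ have the same parity,
$$\Pr[|\boldsymbol Z|>|\boldsymbol Y|]\ge\Pr[|\boldsymbol Y'|>|\boldsymbol Y|]+\tfrac12\Pr[|\boldsymbol Y'|=|\boldsymbol Y|]=\tfrac12.$$
Every depth-$s$ tree thus errs with probability at least $1/4$. By standard error reduction, this also shows that $R(f)=\Omega(s)=\Omega(kq)$.

**One block is correlated with the function.** Outputting $y_j$ for a uniformly random $j$ takes $q$ queries. Its advantage on an input is $|S|/k$, which is always at least $1/k$.

Under the uniform distribution, $S$ is odd and takes each value with probability $O(1/\sqrt k)$. Hence there is an absolute constant $C$ with $\Pr[|S|\le L]\le CL/\sqrt k$ for all $L>0$. Take $L=\delta\sqrt k/(2C)$. A density-$\delta$ distribution $H$ gives the event $|S|\le L$ probability at most $1/2$, so $\mathbb E_H|S|\ge L/2$.

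Some fixed block therefore has advantage at least
$$\frac{\max\{1,L/2\}}{k}=\Omega\Big(\frac1k+\frac\delta{\sqrt k}\Big)=\Omega\Big(\frac qs+\delta\sqrt{\frac qs}\Big)$$
on $H$. ∎
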